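\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bard}{\bar{d}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\muB}{\mu_{\mathrm{B}}}

\begin{document}

\title{Exact Limits on Data Acquisition: The Sample Complexity of Parity Queries to Within One Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $k$ information bits from parity queries that are drawn independently from a common distribution, as in a Fountain code, and that involve at most $\bard$ bits on average. Chung, Lee and Hero determined the required number of measurements up to a constant factor. We determine it up to one measurement. For all large $k$, all $1\le\bard\le k/4$ and all error probabilities $0<\epsilon\le1/100$, the minimum over all query distributions differs by at most one from the least $n$ such that
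\[
\lambda+\tfrac12 n(\bard/k)^2\lambda^2+2^{k-n}\le-\log(1-\epsilon),\qquad \lambda=k(1-\bard/k)^n.
\]
We also show that the Soliton design with maximum degree $D$ exceeds this minimum by at most $1+O(\sqrt{\epsilon}D^2/(k\log k))$ measurements, and by at most one when $D\le\sqrt k$. For every $D$, this design admits maximum likelihood decoding in expected linear time.
\end{abstract}

\section{Introduction}

In crowdsourcing, in community recovery and in rateless coding, one tries to learn $k$ bits from the parities of some of their subsets, without knowing in advance which queries will be answered. Fountain codes~\cite{luby,shok} handle this uncertainty by drawing the queries independently from one distribution, so that any $n$ answers are as good as any other $n$. Two costs then compete. The \emph{query difficulty} $\bard$ is the average number of bits in a query, and the \emph{sample complexity} is the number of answers needed to recover all the bits.

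Chung, Lee and Hero~\cite{clh} showed that the sample complexity has order $\max\{k,(k\log k)/\bard\}$. Their main theorem says that, when the degrees follow a Soliton distribution truncated at any $D\le k$, the error probability vanishes with
\begin{equation}\label{eq:old}
n=c_u\max\{k,(k\log k)/\bard\}
\end{equation}
measurements. Their proof gives $c_u=68$. In~\cite{clkh}, the constant was lowered to about $5\log2$ for designs with maximum degree at most $\log k$, and belief propagation was shown to recover almost all of the bits with an order-optimal number of measurements.

More is known for particular designs. The leading constant was found, even with noise, for a fixed degree in~\cite{als} and for a fixed degree distribution in~\cite{kc}. Limit laws for the rank are available for binary matrices with independent sparse entries~\cite{kolchin,cooper} and with rows of fixed weight~\cite{cfp}. These laws resolve the transition on the scale of its window, which is about $k/\bard$ measurements wide when $\bard\le\log k$. They describe a given ensemble, and do not bound on a finer scale what another design of the same difficulty could achieve.

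In this paper, we replace the constant factor in~\eqref{eq:old} by an additive error of one measurement. Our contributions are as follows.
\begin{itemize}
\item We give an explicit integer $n_0$ such that the optimal sample complexity lies in $\{n_0-1,n_0,n_0+1\}$. The optimum is taken over all distributions on queries, symmetric or not. The result is uniform in $\bard$ and in the error probability, which may decrease arbitrarily fast with $k$.
\item We show that the Soliton design of~\cite{clh} is within one measurement of this optimum for $D\le\sqrt k$, and we bound its excess for all $D\le k$. In particular, its error probability vanishes if and only if $n\bard/k-\log k\to\infty$.
\item We give an exact maximum likelihood (ML) decoder for the Soliton design that runs in expected linear time.
\end{itemize}

Our proofs use the fact that the probability of full rank is log-concave in the query distribution. Kova\v{c}evi\'c~\cite{kov} derived this from the theory of Br\"and\'en and Huh~\cite{bh}, and combined it with group averaging to show that uniform sampling is optimal when there is no constraint on the queries. We use it in two further ways. A tangent-plane bound compares one design with all others of the same difficulty. Averaging over a subgroup of the linear group separates the two main causes of error.

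Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:p1} and~\ref{sec:p2} prove the two theorems, with technical lemmas deferred to the Appendices. Section~\ref{sec:con} concludes with open questions.

\subsection{Notations}
Vectors and matrices are over $\F$, and $\|\bv\|_1$ is the Hamming weight of $\bv$. We write $H_j=\sum_{i=1}^j1/i$, and $\log$ is the natural logarithm. The terms $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$. They are uniform in all other parameters within the stated ranges, unless a parameter is declared fixed. Except in Proposition~\ref{prop:reimer} and Lemmas~\ref{lem:concave}, \ref{lem:tangent}, \ref{lem:last} and~\ref{lem:gamma}, we assume that $k$ exceeds an absolute constant, which we do not try to optimize.

\section{Model and Problem Statement}\label{sec:model}

A \emph{design} is a probability distribution $\mu$ on $\F^k$, and its query difficulty is $\E_\mu\|\bv\|_1$. The sampling matrix $A$ has $n$ independent rows with law $\mu$. The decoder knows $A$ and $A\bx$, where $\bx\in\F^k$ is the vector of input symbols. As in the analysis of~\cite{clh}, the ML decoder declares an error when the solution is not unique. The probability of error is therefore $1-S_n(\mu)$, where
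\[
S_n(\mu)=\Pr(\operatorname{rank}A=k).
\]
We also write $S_n^{(j)}(\mu)$ for the probability that the first $j$ columns of $A$ are linearly independent. For a target error probability $\epsilon$, define
\[
n(\mu,\epsilon)=\min\{n:S_n(\mu)\ge1-\epsilon\},\qquad
n^*=\min\{n(\mu,\epsilon):\E_\mu\|\bv\|_1\le\bard\}.
\]
Our goal is to find the sample complexity $n^*=n^*(k,\bard,\epsilon)$.

A design is \emph{symmetric} if it is invariant under permutations of the coordinates. Such a design draws a degree $d$ with some probability $\Omega_d$, and then a uniform vector of weight $d$. These are the designs considered in~\cite{clh}. We need two of them.
\begin{itemize}
\item The \emph{binomial design} $\muB$ includes each input symbol independently with probability $\bard/k$.
\item For $2\le D\le k$, the \emph{Soliton design} $\nu_D$ has $\Omega_1=1/D$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le D$. Its query difficulty is $H_D$.
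\end{itemize}

Throughout the paper, we set
\[
p=\bard/k,\quad m=n-k,\quad q=(1-p)^n,\quad \lambda=kq,\quad b=\tfrac12np^2\lambda^2,\quad \eta=-\log(1-\epsilon).
\]
We add a subscript, as in $\lambda_n$, when the number of measurements varies.

\section{Main Results: Exact Trade-offs between Sample Complexity and Query Difficulty}\label{sec:main}

We begin with a converse that holds for every design and every $k$.

\begin{prop}\label{prop:reimer}
Let $p_j=\mu(v_j=1)$. For $1\le j\le k$,
\begin{equation}\label{eq:reimer}
S_n^{(j)}(\mu)\le\big(1-(1-p_j)^n\big)\,S_n^{(j-1)}(\mu).
\end{equation}
Consequently, $S_n(\mu)\le e^{-\lambda}$ for every design of query difficulty at most $\bard$.
\end{prop}
\begin{IEEEproof}
For events $E,F$ in a finite product probability space, let $E\square F$ be the set of outcomes for which there are two disjoint sets of coordinates whose values force $E$ and $F$, respectively. The van den Berg--Kesten--Reimer inequality~\cite{reimer} states that $\Pr(E\square F)\le\Pr(E)\Pr(F)$.

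Take the rows of $A$ as the coordinates. If the first $j$ columns are independent, they contain a nonzero $j\times j$ minor. Expanding it along its last column, we find one row that forces column $j$ to be nonzero, and $j-1$ other rows that force the first $j-1$ columns to be independent. This proves~\eqref{eq:reimer}. It follows that $S_n(\mu)\le\exp(-\sum_j(1-p_j)^n)$, and the sum is at least $\lambda$ by convexity.
\end{IEEEproof}

To locate $n^*$ precisely, two more terms are needed. Define
\begin{equation}\label{eq:psi}
\Psi_n=\lambda+b+2^{-m},\qquad n_0=\min\{n:\Psi_n\le\eta\}.
\end{equation}
For the binomial design, $\lambda$ accounts for input symbols that appear in no query. The term $b$ accounts for pairs of symbols that appear only once, in the same query. The term $2^{-m}$ accounts for null vectors of large weight. Our first theorem says that no design can improve on this total by more than a rounding error.

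\begin{thm}\label{thm:main}
There is an absolute constant $k_0$ such that, for all $k\ge k_0$, $1\le\bard\le k/4$ and $0<\epsilon\le1/100$,
\[
|n^*-n_0|\le1\qquad\text{and}\qquad n(\muB,\epsilon)\le n^*+1.
\]
\end{thm}

Our second theorem concerns the design in the main theorem of~\cite{clh}.

\begin{thm}\label{thm:sol}
There are absolute constants $k_0$ and $C$ such that, for all $k\ge k_0$, $2\le D\le k$ and $0<\epsilon\le1/100$, with $\bard=H_D$,
\[
n^*\le n(\nu_D,\epsilon)\le n^*+1+\left\lfloor\frac{C\sqrt\epsilon\,D^2}{k\log k}\right\rfloor.
\]
In particular, $n(\nu_D,\epsilon)\le n^*+1$ when $D\le\sqrt k$. Moreover, for every $D$ and every $n\ge n^*$, ML decoding can be performed in expected time $O(n\bard)$.
\end{thm}

Time is counted in word operations, with each query given as a list of indices. Thus $n\bard$ is the expected size of the input. The theorems are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. They have the following explicit consequences.

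\begin{cor}\label{cor}
In the ranges of Theorems~\ref{thm:main} and~\ref{thm:sol}, let $n_1=\log(k/\eta)/(-\log(1-p))$.
\begin{enumerate}
\item $n^*=\max\{k+\log_2(1/\eta),\,n_1\}+O(\log k)$.
\item If $\epsilon$ is fixed and $\bard\le\log k$, then
\[
n^*=\frac{k}{\bard}\log\frac k\eta-\frac{1-\eta}{2}\log k+O(1).
\]
\item For any sequence $D=D(k)$, the error probability of $\nu_D$ tends to zero if and only if $nH_D/k-\log k\to\infty$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Appendix~\ref{app:cor}.
\end{IEEEproof}

Part 3 shows that~\eqref{eq:old} holds with $c_u=1+o(1)$, and that no constant below $1$ is possible.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

We estimate the optimal value of $-\log S_n$ with an error smaller than the effect of one measurement. Set
\[
\Delta=p\lambda+2^{-m},\qquad\sigma=\lambda+2^{-m}.
\]
Since $1/k\le p\le1/4$, we have
\begin{equation}\label{eq:q}
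\max\{e^{-1.2np},e^{-np-np^2}\}\le q\le e^{-np},\qquad q\le p\lambda\le\Delta.
\end{equation}
If $n\ge k$ and $\lambda\le1$, then $np\lambda\le\lambda\log(k/\lambda)\le\log k$. In that case,
\begin{equation}\label{eq:b}
1.2np\ge\log k,\qquad p\lambda\le\frac{\log k}{k},\qquad b\le p\lambda\log k\le\frac{\log^2k}{k}.
\end{equation}
In particular, $b/\log^2k=o(\Delta)$. For $n\ge k$ we also have $b_{n+1}/b_n=(1+1/n)(1-p)^2\le1$, so
\begin{equation}\label{eq:step}
\Psi_n-\Psi_{n+1}\ge p\lambda_n+2^{k-n-1}\ge\max\{\Delta_n/2,\ \Delta_{n+1}\}.
\end{equation}

\begin{prop}\label{prop:est}
If $\sigma\le1/20$, then every design $\mu$ of query difficulty at most $\bard$ satisfies
\begin{equation}\label{eq:conv}
-\log S_n(\mu)\ge\Psi_n-(\sigma+o(1))\Delta,
\end{equation}
and the binomial design satisfies
\begin{equation}\label{eq:ach}
-\log S_n(\muB)\le\Psi_n+(3\sigma+o(1))\Delta.
\end{equation}
\end{prop}

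We first deduce the theorem. For large $k$, the error terms in~\eqref{eq:conv} and~\eqref{eq:ach} are at most $\Delta/10$ and $\Delta/5$, respectively. For $n\ge n_0-2$ we have $\sigma_n\le4\sigma_{n_0}\le4\eta<1/20$, so the proposition applies. By~\eqref{eq:step},
\[
-\log S_{n_0-2}(\mu)\ge\Psi_{n_0-1}>\eta,\qquad-\log S_{n_0+1}(\muB)\le\Psi_{n_0}\le\eta.
\]
As $S_n$ is nondecreasing in $n$, this gives $|n^*-n_0|\le1$. Next, \eqref{eq:conv} gives $\Psi_{n^*}\le\eta+\Delta_{n^*}/10$. Applying~\eqref{eq:step} repeatedly, we get
\begin{equation}\label{eq:slack}
\Psi_n+\left(t+\tfrac25\right)\Delta_n\le\eta\qquad\text{for }n=n^*+1+t,\quad t=0,1,2,\dots
\end{equation}
The case $t=0$ and~\eqref{eq:ach} give $n(\muB,\epsilon)\le n^*+1$. It remains to prove Proposition~\ref{prop:est}.

\subsection{Achievability}

Under $\muB$, let $W_s$ be the expected number of sets of $s$ columns of $A$ that are all nonzero and sum to zero.

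\begin{lem}\label{lem:moment}
If $n\ge k$ and $\lambda\le1/10$, then
\[
W_2\le b+o(\Delta),\qquad\sum_{s\ge3}W_s\le e^{\lambda}2^{-m}+o(\Delta).
\]
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:moment}.
\end{IEEEproof}

The columns of $A$ are independent under $\muB$, and each is zero with probability $q$. A union bound on the event that no column is zero gives
\[
S_n(\muB)\ge(1-q)^k(1-x),\qquad x=\sum_{s\ge2}W_s(1-q)^{-s}.
\]
We have $-k\log(1-q)\le\lambda+\lambda^2/k\le\lambda+\sigma p\lambda$. Hence $(1-q)^{-k}\le(1+o(1))e^\lambda$, while $(1-q)^{-2}=1+O(1/k)$. Lemma~\ref{lem:moment} and~\eqref{eq:b} now give
\[
x\le b+e^{2\lambda}2^{-m}+o(\Delta),\qquad x^2\le2\cdot4^{-m}+o(\Delta).
\]
Using $-\log(1-x)\le x+x^2$ and $e^{2\lambda}\le1+3\lambda$, we obtain
\[
-\log S_n(\muB)\le\Psi_n+\sigma p\lambda+(3\lambda+2\cdot2^{-m})2^{-m}+o(\Delta),
\]
which implies~\eqref{eq:ach}.

\subsection{Comparing Designs}

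The next three lemmas hold in every dimension. The first is a special case of the result of~\cite{kov}, and we include its short derivation from~\cite{bh}.

\begin{lem}\label{lem:concave}
The function $\mu\mapsto S_n(\mu)$ is log-concave. In particular, averaging $\mu$ over a group of invertible linear maps of $\F^k$ does not decrease $S_n(\mu)$.
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:concave}.
\end{IEEEproof}

The second lemma bounds the advantage of any competitor over a design $\nu$, in terms of $\nu$ alone. Its point is that null vectors of weight one do not contribute.

\begin{lem}\label{lem:tangent}
Let $\mu$ and $\nu$ be symmetric designs with $\mu(v_1=1)\le\nu(v_1=1)=p$ and $S_n(\nu)>0$. Let $\pi=\nu(v_1=v_2=1)$. Let $R_s$ be the probability that a matrix with $n-1$ independent rows of law $\nu$ has exactly one nonzero null vector, and that this vector has weight $s$. Then
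\[
\log S_n(\mu)-\log S_n(\nu)\le\frac{n\pi}{S_n(\nu)}\sum_{s\ge2}s^2R_s.
\]
\end{lem}
\begin{IEEEproof}
Let $f(t)=S_n(\nu+t(\mu-\nu))$. By Lemma~\ref{lem:concave}, the left side is at most $f'(0)/f(0)$. Let $A^-$ consist of $n-1$ independent rows of law $\nu$. Whether one more row $\bv$ gives full rank depends on $\bv$ only if $\ker A^-=\{\bzero,\bx\}$ for some $\bx\ne\bzero$, and in that case the condition is $\bv\cdot\bx=1$. The probability of full rank is linear in the law of each row, so
\[
f'(0)=n\sum_{\bx\ne\bzero}\Pr(\ker A^-=\{\bzero,\bx\})\,\big[\mu(\bv\cdot\bx=1)-\nu(\bv\cdot\bx=1)\big].
\]
Let $\|\bx\|_1=s$, and let $L$ be the number of ones that $\bv$ and $\bx$ have in common. Since $L-L(L-1)\le\mathbf 1\{L\text{ odd}\}\le L$, the bracket is at most $sp-(sp-s(s-1)\pi)=s(s-1)\pi$.
\end{IEEEproof}

The third lemma extracts the term $2^{-m}$ from a small number of columns.

\begin{lem}\label{lem:last}
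For every design $\mu$, every $n\ge k$ and every $2\le r<k$,
\[
S_n(\mu)\le S_n^{(k-r)}(\mu)\Big[1-2^{-m}\big(1-2^{-m-1}-(2m+2r+1)2^{-r}\big)\Big].
\]
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:last}.
\end{IEEEproof}

\subsection{Converse}

We now prove~\eqref{eq:conv}. By Lemma~\ref{lem:concave}, we may assume that $\mu$ is symmetric, so that $p_j\le p$ for all $j$.

We first choose $r$. If $2^{-m}\le q/k$, then $2^{-m}=o(\Delta)$, and we set $r=0$. Otherwise $m\log2<\log k+\log(1/q)$. Since $q\ge(3/4)^n$, this forces $n\le2k$. Then~\eqref{eq:q} and~\eqref{eq:b} give $\log k\le2.4\bard$ and $m\le7\bard$. In this case we set $r=\lceil\sqrt{\bard}\,\rceil$, so that $(2m+2r+1)2^{-r}=o(1)$ and $r=o(\bard)$, and we apply Lemma~\ref{lem:last}. In both cases, $rq=o(p\lambda)$ and
\[
-\log S_n(\mu)\ge-\log S_n^{(k-r)}(\mu)+2^{-m}-(\sigma+o(1))\Delta.
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
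-\log S_n^{(k-r)}(\mu)\ge(k-r)q+b-o(\Delta).
\end{equation}

If $np>2\log k$, then $np\lambda\le knpe^{-np}\le2(\log k)/k$. Thus $b=o(\Delta)$, and~\eqref{eq:goal} follows from~\eqref{eq:reimer}.

Suppose that $np\le2\log k$, so that $p\le2(\log k)/k$. Let $j=k-\lceil k/\log^2k\rceil$, which is at most $k-r$. By~\eqref{eq:reimer},
\begin{equation}\label{eq:c1}
-\log S_n^{(k-r)}(\mu)\ge(k-r-j)q-\log S_n^{(j)}(\mu).
\end{equation}

Apply Lemma~\ref{lem:tangent} in dimension $j$ to the marginals of $\mu$ and $\muB$. Here $\pi=p^2$, and $S_n^{(j)}(\muB)\ge1/2$ by~\eqref{eq:ach}. If the only nonzero null vector has weight $s\ge2$, then no column is zero. Hence $R_s\le(j/k)^sW_s'$, where $W_s'$ is $W_s$ for $n-1$ rows. Since $n-1\ge k$ and $\lambda_{n-1}\le1/15$, Lemma~\ref{lem:moment} gives $\sum_{s\ge2}W_s'=O(b+\Delta)=O(\Delta\log k)$. Also, $s^2(j/k)^s\le s^2e^{-s/\log^2k}\le\log^4k$. Therefore
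\begin{equation}\label{eq:c2}
\log S_n^{(j)}(\mu)-\log S_n^{(j)}(\muB)\le O(np^2\Delta\log^5k)=o(\Delta).
\end{equation}

Finally, under $\muB$, condition on the first $j$ columns being nonzero. They remain independent, and each equals a given unit vector with probability $a=p(1-p)^{n-1}/(1-q)=pq(1+O(p))$. The expected number of pairs of columns equal to a common unit vector is
\[
X=\binom j2na^2=b\,\big(1+O(1/\log^2k)\big).
\]
By Bonferroni's inequality and~\eqref{eq:b}, such a pair exists with conditional probability at least
\[
X-\frac{X^2}2-3\binom j3na^3\ge X(1-X-ja)=b-o(\Delta).
\]
Such a pair is linearly dependent, so $-\log S_n^{(j)}(\muB)\ge jq+b-o(\Delta)$. Together with~\eqref{eq:c1} and~\eqref{eq:c2}, this proves~\eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:sol}}\label{sec:p2}

We show that the null vectors of the Soliton design are confined to a very small set, and then apply Lemma~\ref{lem:tangent} with $\nu=\nu_D$. Consider the following decoder. Its use of the degree-two queries is familiar from inactivation decoding~\cite{sl}.
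\begin{enumerate}
\item Form the graph on the input symbols whose edges are the queries of degree two. In each component, express every symbol as a root symbol plus a known bit. If a query of odd degree lies inside a component, its answer gives the root, and we solve that component.
\item While some query contains exactly one unsolved symbol, solve that symbol.
\item Apply Gaussian elimination to the set $U$ of symbols that are still unsolved.
\end{enumerate}
The first two steps make only valid linear deductions. Hence this is an ML decoder, and every null vector of $A$ is supported on $U$. The set $U$ is a \emph{stopping set}, meaning that no query meets it in exactly one element. Adding queries can only shrink $U$.

Let $\gamma_s$ be the probability that the intersection of a query with a given set of size $s$ is a given single element of that set. Note that $\gamma_s\le p$.

\begin{lem}\label{lem:gamma}
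For the design $\nu_D$ and $1\le s\le k$, we have $\gamma_s\ge(p/H_k)\log(k/s)$.
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:gamma}.
\end{IEEEproof}

\begin{lem}\label{lem:resid}
For $N$ queries from $\nu_D$ with $Np\ge\log k+4$, we have $\Pr(|U|>k^{1/10})\le e^{-10Np}$.
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:resid}.
\end{IEEEproof}

Consider $N\ge n^*$ queries, and set $c=Np-\log k$ and $\beta=Np/H_k$. Proposition~\ref{prop:reimer} gives $\lambda_N\le\eta<1/99$. By~\eqref{eq:q},
\begin{equation}\label{eq:clam}
c\le\log(1/\lambda_N)\le c+p(c+\log k).
\end{equation}
Since $p\le H_k/k$ and $\log k\le H_k\le\log k+0.6$, it follows that
\begin{equation}\label{eq:cbeta}
c\ge4.5,\qquad c\ge0.99\log(1/\lambda_N),\qquad\frac{c-0.6}{H_k}\le\beta-1\le\frac c{\log k}.
\end{equation}

A given set of size $s$ is a stopping set with probability $(1-s\gamma_s)^N$. The expected number of such sets is thus at most $Q_s=\binom kse^{-Ns\gamma_s}$. For $s\le k^{1/10}$, Lemma~\ref{lem:gamma} gives
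\[
N\gamma_s\ge\beta\log(k/s)\ge\log(k/s)+0.89(c-0.6)\ge\log(ek/s)+c/2,
\]
and so $Q_s\le e^{-sc/2}$. Combining this with Lemma~\ref{lem:resid}, we obtain
\begin{equation}\label{eq:U}
\Pr(U\ne\emptyset)\le\tfrac12,\qquad\E|U|^2\le\sum_{s\ge1}s^2e^{-sc/2}+k^2e^{-10Np}=O(1).
\end{equation}
Steps 1 and 2 take time linear in $k$ plus the total degree of the queries, and Step 3 takes time $O(N|U|^2)$. This proves the claim about the running time.

For $s\in\{2,3\}$ we have the sharper bound $N\gamma_s\ge\beta(H_k-2)=\log k+c-2\beta$, so $Q_s\le e^{6\beta-2c}$. Using $Q_s\le e^{-sc/2}$ for $s\ge4$, we get
\begin{equation}\label{eq:Q}
\sum_{2\le s\le k^{1/10}}s^4Q_s=O(e^{6\beta-2c}).
\end{equation}

Now let $n=N+1$, and apply Lemma~\ref{lem:tangent} with $\mu=\muB$ and $\nu=\nu_D$. We have $S_n(\nu_D)\ge1/2$ by~\eqref{eq:U}, and
\[
\pi=\frac{\sum_dd(d-1)\Omega_d}{k(k-1)}=\frac{D-1}{k(k-1)}\le\frac D{k^2},\qquad n\pi\le\frac{2\beta H_kD}{k\bard}.
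\]
Suppose that the only nonzero null vector has weight $s\ge2$. Its support is a stopping set. As no column is zero, some query meets this support in at least two elements. For $2\le s\le k^{1/10}$ we have $e^{s\gamma_s}\le2$, and therefore
\[
R_s\le\binom ksN\binom s2\pi(1-s\gamma_s)^{N-1}\le n\pi s^2Q_s.
\]
For larger $s$, Lemma~\ref{lem:resid} gives $\sum_{s>k^{1/10}}s^2R_s\le k^{-8}e^{-10c}$. By~\eqref{eq:cbeta}, we have $n\pi k^{-8}e^{-10c}=o(p\lambda_n)$ and $\beta^2e^{6\beta-2c}=O(e^{-1.9c})=O(\lambda_n^{3/2})$. Lemma~\ref{lem:tangent} and~\eqref{eq:Q} thus yield
\[
\log S_n(\muB)-\log S_n(\nu_D)\le\left[O\!\left(\sqrt{\lambda_n}\,\frac{H_k^2D^2}{k\bard^{\,3}}\right)+o(1)\right]p\lambda_n.
\]

The fraction is $o(1)$ when $D\le k^{1/3}$. Otherwise $\bard\ge\frac13\log k$, and the fraction is $O(D^2/(k\log k))$. Also, $\lambda_n\le\eta\le2\epsilon$. Put $K=C\sqrt\epsilon D^2/(k\log k)$. For a suitable absolute constant $C$, the right side is at most $(K+1)\Delta_n/10$. Adding~\eqref{eq:ach} gives
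\[
-\log S_n(\nu_D)\le\Psi_n+\frac{K+3}{10}\Delta_n\le\Psi_n+\left(\lfloor K\rfloor+\tfrac25\right)\Delta_n.
\]
By~\eqref{eq:slack}, this is at most $\eta$ for $n=n^*+1+\lfloor K\rfloor$. Finally, $K<1$ when $D\le\sqrt k$ and $k$ is large. This proves Theorem~\ref{thm:sol}.

\section{Conclusions}\label{sec:con}

We determined, to within one measurement, how many independent parity queries of a given average degree are needed to recover $k$ bits. The binomial design is within one measurement of the optimum for all $1\le\bard\le k/4$. The Soliton design is equally good up to $\bard\approx\frac12\log k$, and it can be decoded in expected linear time.

Some questions remain open. We have not shown that the excess term in Theorem~\ref{thm:sol} is necessary when $D$ is much larger than $\sqrt k$. Our estimates also require $k$ to be large and $\epsilon\le1/100$. For a given finite $k$, Lemma~\ref{lem:concave} shows that finding the best design is a concave maximization over degree distributions, and it would be interesting to identify the maximizer.

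\appendices

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

A query from $\muB$ meets a given set of size $s$ in an even number of elements with probability
\begin{equation}\label{eq:g}
g_s=\frac{1+(1-2p)^s}2\le\frac{1+e^{-2ps}}2=e^{-ps}\cosh(ps)\le e^{-ps(1-ps/2)}.
\end{equation}
Thus $W_s\le T_s:=\binom ksg_s^n$. By~\eqref{eq:q}, any contribution that is $o(q)$ is also $o(\Delta)$. Note that $1/p\ge4$, so the term $s=2$ falls under case 1 or case 2 below.

\emph{1) $2\le s\le1/p$ and $np>20\log k$.} We have $g_s\le g_2=1-2p(1-p)\le e^{-1.5p}$, and $g_s\le e^{-ps/2}$ by~\eqref{eq:g}. Since $\max\{1.5,s/2\}\ge1.2+s/10$,
\[
T_s\le e^{-1.2np}(ke^{-np/10})^s\le qk^{-s}.
\]
These terms sum to $o(q)$.

\emph{2) $2\le s\le1/p$ and $np\le20\log k$.} Here $p\le20(\log k)/k$ and $q\ge k^{-24}$.

First let $s\le\log k$. Put $y=p/(1-p)$ and $z_s=n\binom s2y^2$, so that $z_s\le s^2np^2=o(1)$. A given $n\times s$ pattern with $2i$ ones has probability $q^sy^{2i}$. If all its rows have even weight, its ones can be split into $i$ pairs, each lying within a row. There are thus at most $(n\binom s2)^i/i!$ such patterns. If no column is zero, then $i\ge s/2$. Therefore
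\[
W_s\le\frac{\lambda^s}{s!}\sum_{i\ge s/2}\frac{z_s^i}{i!}.
\]
This gives $W_2\le\frac12\lambda^2(z_2+z_2^2)=b\,(1+O(\log^2k/k))=b+o(\Delta)$, and
\[
\sum_{3\le s\le\log k}W_s\le\sum_{s\ge3}\frac{\lambda^s}{s!}s^4(np^2)^2=O(\lambda p^2\log^2k)=o(\Delta).
\]

Next let $\log k<s\le1/p$. We have $e^{-np}\le qe^{np^2}\le1/(9k)$, so~\eqref{eq:g} gives
\[
T_s^{1/s}\le\frac{ek}s(9k)^{-(1-ps/2)}\le\frac{k^{ps/2}}s\le\frac2{\log k}.
\]
For the last step, use $k^{ps/2}\le2$ when $s\le k^{2/3}$, and $k^{ps/2}\le\sqrt k$ otherwise. These terms sum to $O((2/\log k)^{\log k})=o(q)$.

\emph{3) $s>1/p$.} Here $g_s\le(1+e^{-2})/2\le e^{-0.56}$, while $q\ge(3/4)^n\ge e^{-0.29n}$. If $n\ge3k$, these terms sum to at most $2^ke^{-0.56n}\le e^{-0.32n}=o(q)$.

Assume now that $n<3k$. Then $\bard\ge(\log k)/3.6$ by~\eqref{eq:b}. The terms with $s\le k/25$ sum to at most $(25e)^{k/25}e^{-0.56n}\le e^{-0.39n}=o(q)$. Let $B$ be binomial with parameters $k$ and $1/2$. By~\eqref{eq:g},
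\[
\Sigma:=\sum_{s>k/25}T_s\le2^{-m}\,\E\big[\exp(ne^{-2pB})\,\mathbf 1\{B>k/25\}\big].
\]
If $\bard\ge\log^2k$, then $ne^{-2pB}=o(1)$ on this event, so $\Sigma\le(1+o(1))2^{-m}$.

Suppose finally that $\bard<\log^2k$. On the event $B>k/25$ we have $ne^{-2pB}\le3k^{44/45}$. Hoeffding's inequality gives $\Pr(B<k/2-k/\log^3k)\le\exp(-2k/\log^6k)$, so these values of $B$ contribute $o(1)$ to the expectation. For the other values, $ne^{-2pB}\le ne^{-\bard}e^{2/\log k}$. Hence
\[
\Sigma\le2^{-m}\Big[o(1)+\exp\big((1+o(1))ne^{-\bard}\big)\Big].
\]
If $m\le k^{0.9}$, then $ne^{-\bard}=ne^{-np}e^{mp}=(1+o(1))\lambda$, and $\Sigma\le(e^\lambda+o(1))2^{-m}$. If $m>k^{0.9}$, we use $ne^{-\bard}\le3k^{3/4}$ to get $\Sigma\le\exp(-k^{0.9}/2)$. This is $o(q)$, because $q\ge\exp(-3.6\log^2k)$.

Adding the contributions proves the lemma.

\section{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

Let $J$ be a set of nonnegative integer vectors with a common coordinate sum, and let $e_u$ denote a unit vector. The set $J$ is \emph{M-convex} if, whenever $\alpha,\alpha'\in J$ and $\alpha_u>\alpha'_u$, there is an index $v$ with $\alpha_v<\alpha'_v$ and $\alpha-e_u+e_v\in J$. By~\cite[Theorems 3.10 and 2.30]{bh}, if $J$ is M-convex, then $\sum_{\alpha\in J}\prod_vw_v^{\alpha_v}/\alpha_v!$ is log-concave on the positive orthant.

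Let $J$ consist of the vectors indexed by $\F^k$ that have sum $n$ and whose support spans $\F^k$. Then
\[
S_n(\mu)=n!\sum_{\alpha\in J}\prod_v\frac{\mu(v)^{\alpha_v}}{\alpha_v!}.
\]
Take $\alpha,\alpha'\in J$ with $\alpha_u>\alpha'_u$. If the support of $\alpha-e_u$ spans, then any $v$ with $\alpha_v<\alpha'_v$ will do. Otherwise $\alpha_u=1$ and $\alpha'_u=0$, and that support spans a hyperplane. Choose $v$ in the support of $\alpha'$ outside this hyperplane. Then $v\ne u$, so $\alpha_v=0$, and $\alpha-e_u+e_v\in J$.

Thus $J$ is M-convex, and log-concavity extends to all designs by continuity. The statement about averaging follows because invertible linear maps preserve $S_n$.

\section{Proof of Lemma~\ref{lem:last}}\label{app:last}

Write a query as $(\bu,\bw)\in\F^{k-r}\times\F^r$, and write $A=[A'\ A'']$ accordingly. Average $\mu$ over the group of maps $(\bu,\bw)\mapsto(\bu,M_1\bu+M_2\bw)$, where $M_1$ is arbitrary and $M_2$ is invertible. Then replace each zero query by $(\bzero,\bw)$, with $\bw$ uniform on the nonzero vectors. Neither operation decreases $S_n$ or changes the law of $A'$. In the resulting design, the rows of $A''$ are independent given $A'$. Each is uniform on $\F^r$ if $\bu\ne\bzero$, and uniform on $\F^r\setminus\{\bzero\}$ if $\bu=\bzero$.

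Condition on a matrix $A'$ of rank $k-r$. It has $z\le m+r$ zero rows. Its column space has $2^{k-r}$ elements, all of which vanish on those rows. For nonzero $\by\in\F^r$, let $E_{\by}$ be the event that $A''\by$ lies in this column space. Each such event implies $\operatorname{rank}A<k$. For distinct nonzero $\by$ and $\by'$,
\begin{align*}
\Pr(E_{\by})&=2^{k-r}2^{-(n-z)}\left(\frac{2^{r-1}-1}{2^r-1}\right)^z\ge2^{-m-r}(1-z2^{1-r}),\\
\Pr(E_{\by}\cap E_{\by'})&=4^{k-r}4^{-(n-z)}\left(\frac{2^{r-2}-1}{2^r-1}\right)^z\le4^{-m-r}.
\end{align*}
By Bonferroni's inequality, the union of the $2^r-1$ events has probability at least $2^{-m}(1-(2z+1)2^{-r})-4^{-m}/2$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

For $1\le i\le k-1$, let
\[
a_i(s)=\binom{k-s}i\Big/\binom{k-1}i=\binom{k-1-i}{s-1}\Big/\binom{k-1}{s-1},
\]
and let $a_k(s)=0$. These numbers lie in $[0,1]$ and are nonincreasing in $i$. Their average with weights $1/i$ over $i\le D$ is therefore at least their average over $i\le k$. With $G(s)=\sum_{i=1}^ka_i(s)/i$, we get
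\[
k\gamma_s=k\sum_{d=1}^D\Omega_d\frac{\binom{k-s}{d-1}}{\binom kd}=\frac1D+\sum_{i=1}^{D-1}\frac{a_i(s)}i\ge\sum_{i=1}^D\frac{a_i(s)}i\ge\frac{H_D}{H_k}G(s).
\]

The value of $G$ reflects the constant release rate of the ideal Soliton distribution~\cite{luby}. For $s<k$ we have $a_i(s)-a_i(s+1)=i\,a_i(s)/(k-s)$, so
\[
G(s)-G(s+1)=\frac1{k-s}\sum_ia_i(s)=\frac1{k-s}\cdot\frac{\binom{k-1}s}{\binom{k-1}{s-1}}=\frac1s.
\]
Since $G(k)=0$, we conclude that $G(s)=\sum_{i=s}^{k-1}1/i\ge\log(k/s)$. As $p=H_D/k$, the lemma follows.

\section{Proof of Lemma~\ref{lem:resid}}\label{app:resid}

We use the Poisson hypergraph model of Darling and Norris~\cite{dn}, together with a binomial description of the exploration that is standard in bootstrap percolation~\cite{jltv}.

\emph{1) Reductions.} Let $N_1=\lceil(\log k+4)/p\rceil\le N$. The $N$ queries contain $\lfloor N/N_1\rfloor\ge Np/(3\log k)$ disjoint batches of size $N_1$. The event $|U|>k^{1/10}$ implies the same event for every batch. It therefore suffices to bound its probability by $k^{-30}$ for $N_1$ queries.

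A Poisson variable of integer mean $N_1$ is at most $N_1$ with probability at least $1/2$. By monotonicity of $U$, it thus suffices to prove the bound $k^{-30}/2$ when the number of queries is Poisson with mean $N_1$. In that model, each set of size $d$ is queried an independent Poisson number of times, with mean $\rho_d=N_1\Omega_d/\binom kd$. Put
\[
\beta_1=N_1p/H_k\ge1+3/\log k,\qquad t_0=\lceil k/\log^2k\rceil.
\]

\emph{2) Exploration.} Fix a starting symbol $z_1$, and let $Z_0=\emptyset$. Given $Z_t=\{z_1,\dots,z_t\}$, call a symbol $j\notin Z_t$ \emph{ready} if some query $F$ has $F\setminus Z_t=\{j\}$. For $1\le t<k$, let $z_{t+1}$ be the smallest ready symbol. If there is none, we say that the exploration \emph{stalls} at $t$, and we let $z_{t+1}$ be the smallest symbol outside $Z_t$.

Set $\Lambda_t=\sum_d\rho_d\binom t{d-1}$ and $\Lambda_{-1}=0$. Let $\xi_{j,0}$ indicate that $\{j\}$ is queried. For $t\ge1$ and $j\notin Z_t$, let $\xi_{j,t}$ indicate that some query $F$ has $F\setminus Z_t=\{j\}$ and $z_t\in F$. No set $F$ is examined twice. Given the past, the indicators at time $t$ are therefore independent, and each vanishes with probability $e^{-(\Lambda_t-\Lambda_{t-1})}$. For $j\in Z_t$, let $\xi_{j,t}$ be an auxiliary independent variable with the same law. The whole array $(\xi_{j,t})$ is then independent.

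Write $s=k-t$. A stall at $t$ requires $\xi_{j,0}=\dots=\xi_{j,t}=0$ for at least $s$ symbols $j$. The number of such symbols is binomial with mean $M=ke^{-\Lambda_t}$. Suppose that
\begin{equation}\label{eq:drift}
t_0\le t\le k-k^{1/10}\qquad\text{and}\qquad\Lambda_t\ge(1+2/\log k)\log(k/s).
\end{equation}
Then $M\le s(s/k)^{2/\log k}\le se^{-2/\log^3k}\le s(1-1/\log^3k)$. By the Chernoff bound,
\begin{equation}\label{eq:stall}
\Pr(\text{stall at }t)\le\exp\left(-\frac{(s-M)^2}{2s}\right)\le\exp\left(-\frac{k^{1/10}}{2\log^6k}\right)=:\delta.
\end{equation}

\emph{3) Step 1 solves a large component.} Run the exploration using only the queries of degree two, that is, with $\rho_d$ replaced by $0$ for $d\ne2$. Since $\bard\le H_k$, we have $\Lambda_t=tN_1/(k(k-1))\ge\beta_1t/k$. For $t_0\le t\le2t_0$ we have $\log(k/s)\le(t/k)(1+t/k)$, so~\eqref{eq:drift} holds. With probability at least $1-k\delta$, there is no stall in this interval. This exploration moves to a new component only at a stall, so the graph then has a component $V$ with at least $t_0$ symbols.

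The queries of odd degree are independent of the graph. If $D=2$, the number of degree-one queries inside $V$ is Poisson with mean at least $N_1t_0/(2k)$. If $D\ge3$, the number of degree-three queries inside $V$ is Poisson with mean at least $\frac{N_1}6\binom{t_0}3/\binom k3$. Since $N_1\ge k$, both means are at least $k/(7\log^6k)$. Thus Step 1 solves $V$, except with probability at most $\delta$.

\emph{4) Step 2 solves almost all symbols.} Now run the exploration using all the queries. By Lemma~\ref{lem:gamma}, $\Lambda_t=N_1\gamma_{k-t}\ge\beta_1\log(k/s)$. By~\eqref{eq:stall} and a union bound, with probability at least $1-k^2\delta$ there is no stall in $[t_0,k-k^{1/10}]$, for any choice of the starting symbol.

Choose $z_1\in V$. There is no stall at $t<t_0$ either, because $V$ is connected and $|V|\ge t_0$. Since $z_1$ is solved in Step 1, induction shows that $z_{t+1}$ is solved by the end of Step 2 for every $t\le k-k^{1/10}$. Hence $|U|\le k^{1/10}$. The total probability of the exceptional events is at most $(k^2+k+1)\delta\le k^{-30}/2$.

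\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\emph{1)} Let $n_2$ denote the maximum in the statement. Since $\lambda\le\eta$ and $2^{-m}\le\eta$ at $n=n_0$, we have $n_0\ge n_2$. If $n\ge n_2+2\log k$, then~\eqref{eq:b} gives
\[
\lambda+b\le\lambda e^{p\log k}\le\eta e^{-p\log k}\le\eta(1-p),\qquad2^{-m}\le\eta/k\le\eta p.
\]
So $n_0\le n_2+2\log k+1$, and Theorem~\ref{thm:main} applies.

\emph{2)} We have $n_1=p^{-1}\log(k/\eta)-\frac12\log k+O(1)$. Take $n=n_1+t$ with $|t|\le\log k$. Since $\bard\le\log k$, we have $m\ge k/\log k$, and so $2^{-m}=o(p)$. Also, $\lambda=\eta(1-pt+o(p))$ and $b=\frac12p\eta^2(\log k+O(1))$. Hence
\[
\Psi_n=\eta-p\eta\left(t-\tfrac\eta2\log k+O(1)\right).
\]
As $\Psi_n$ is decreasing for $n\ge k$, this gives $n_0=n_1+\frac\eta2\log k+O(1)$, and Theorem~\ref{thm:main} applies.

\emph{3)} If the error probability vanishes, then $\lambda\to0$ by Proposition~\ref{prop:reimer}. The inequalities~\eqref{eq:clam} hold for any number of queries, and they give $np-\log k\to\infty$. Conversely, fix $\epsilon\le1/100$. Since $\bard\le\log k+0.6$ and $D\le k$, part 1 and Theorem~\ref{thm:sol} give $n(\nu_D,\epsilon)\le(k/\bard)(\log k+O(1))$. If $np-\log k\to\infty$, the error probability is therefore eventually at most $\epsilon$, for every such $\epsilon$.

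\end{document}
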